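# Age of Information for Single Buffer Systems with Dependent Vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information freshness in a single buffer queue with Poisson arrivals, i.i.d. service times, and multiple server vacations. Xu, Hou, and Gautam found the mean Age of Information (AoI) and mean Peak Age of Information (PAoI) for i.i.d. vacations under three policies: the Conventional Buffer System (CBS), the Buffer Relaxation System (BRS), and CBS with Preemption in Service (CBS-P). They left the AoI for dependent vacations open. We derive the distributions of age and peak age under all three policies, in a stationary ergodic regime where vacations may depend on each other and on earlier services through a Markov environment.

When the vacations are stationary ergodic and independent of arrivals and service times, we show that both distributions in CBS depend on the vacations only through their marginal law. Under the same assumption, BRS has a strictly smaller PAoI than CBS. For i.i.d. vacations, we strengthen this comparison to the increasing convex order. For polling systems with Markovian routing, we obtain the exact AoI from finite matrices. For cyclic polling of $k$ queues, under uniform moment conditions, we also give a scalar formula with relative error $O(k^{-1/2})$.

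## 1 Introduction

A receiver that acts on status updates needs them to be recent, and AoI [2] and PAoI [3] are the usual measures of this. The server that delivers the updates is often unavailable for a while. It may sleep to save energy, travel between sensors, or attend to other sources. Such absences are modeled as vacations.

Successive vacations are often dependent, for two different reasons. A vehicle that collects sensor data meets similar conditions on consecutive trips, so its travel times are *correlated*. A server shared by several sources is also subject to *feedback*: a long service at one queue lets the other buffers fill, which lengthens the next vacation.

Xu, Hou, and Gautam [1] computed the AoI and PAoI of CBS, BRS, and CBS-P for i.i.d. vacations, and proved that the PAoI of BRS is then at most that of CBS. For dependent vacations they obtained only the PAoI, and they found numerically that their comparison can reverse in polling systems. This raises three questions:

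- What are the AoI, and the full distributions of age and peak age, when vacations are dependent?
- Which of the i.i.d. formulas actually need independence?
- Does correlation or feedback remove the advantage of BRS, and does that advantage extend beyond the mean?

The method of [1] splits the peak age into independent parts, and this independence is lost when vacations are dependent. We instead carry the state of the vacation mechanism from each part to the next. Call the vacations *exogenous* if they form a stationary ergodic sequence, with finite positive mean, that is independent of the arrivals and service times. Our contributions are as follows.

- We derive the transforms of age and peak age under all three policies, for vacations driven by a Markov environment with feedback, in a stationary ergodic regime (Theorem 2).
- For exogenous vacations, we show that the age and peak age distributions of CBS are insensitive to the dependence between vacations (Theorem 4). Hence all three formulas of [1, Theorem 2] hold unchanged.
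- We prove that BRS has a strictly smaller PAoI than CBS for all exogenous vacations, with an explicit gap (Theorem 6). For i.i.d. vacations, BRS is at least as good for every nondecreasing convex function of the peak age (Theorem 7). Examples show that this fails for general nondecreasing functions and for general exogenous vacations.
- We obtain the exact AoI of polling systems with Markovian routing, a problem posed in [1, Section 7], using matrices of order $2^{k-1}$ (Theorem 9). For cyclic routing under uniform moment conditions, one scalar equation gives the AoI and PAoI up to a relative error $O(k^{-1/2})$ (Theorem 11).

Section 2 reviews the literature and Section 3 sets up the model. Section 4 derives the distributions and compares the policies. Section 5 treats polling systems, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Work

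Age distributions are known for many queues without vacations. Inoue et al. [4] expressed the age distribution through those of the delay and the peak age, and we use their identity as Lemma 1. Kesidis et al. [5] applied Markov renewal theory to small buffers, and our kernel calculation is in the same spirit. Yates [6] showed that sampling an age process at renewal epochs adds an independent renewal age to it. Theorem 4 has a similar form, but allows dependent intervals and service times during which arrivals are lost. More recently, Akar et al. [7] and Moltafet et al. [8] analyzed refined preemption rules for general service times.

For queues with vacations, Fuhrmann and Cooper [9] proved the classical queue length decomposition with an infinite buffer. Tripathi et al. [10] studied age in a discrete-time FCFS queue with i.i.d. vacations. Kumar et al. [11] computed the AoI of a multi-source M/G/1 vacation queue, and Xu et al. [12] studied sleep-wake servers. The closest work is [1], from which we take the three policies and the decomposition of the peak age.

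Takine et al. [13] and Chung et al. [14] analyzed waiting times in single buffer polling systems through the buffer occupancies at polling instants. The PAoI in [1] rests on their equations, and we use the same state description. Meyfroyt et al. [15] studied polling systems with many queues under branching-type and limited service.

We are not aware of earlier results on the insensitivity in Theorem 4, the comparisons in Theorems 6 and 7, or the exact AoI of these polling systems.

## 3 System Model

Packets arrive as a Poisson process of rate $\lambda$. Service times are i.i.d. copies of $H$, with mean $h\in(0,\infty)$. The buffer holds one packet, and an admitted arrival replaces its content. We call each return from vacation a *poll*. If the buffer is occupied at a poll, the server works until it delivers one packet. In either case it then starts another vacation. The policies differ in how they treat an arrival during service:

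- **CBS** rejects it.
- **BRS** admits it to the buffer, where it waits for the next poll.
- **CBS-P** lets it replace the packet in service, with a new service time.

Write $W^*(s)=E[e^{-sW}]$ for the transform of a random variable $W$. Let
$$\varphi(t)=1-e^{-\lambda t},\qquad q=E[\varphi(H)]\in(0,1),$$
and let $Z$ be exponential with rate $\lambda$. For a duration $W$, let $W^0$ and $W^1$ denote $W$ conditioned to contain no arrival and at least one arrival, respectively. Their laws are proportional to $e^{-\lambda t}P(W\in dt)$ and $\varphi(t)P(W\in dt)$.

**Rounds.** Round $n$ starts at poll $n$ and consists of a visit $S_n$ followed by a vacation $V_n\ge0$. Let $x_n=1$ if the buffer is occupied at poll $n$. Otherwise $x_n=0$ and $S_n=0$. A nonempty visit has length $H$ under CBS and BRS. Under CBS-P it has length $L$, where by [1, Appendix A]
$$L^*(s)=\frac{(s+\lambda)H^*(s+\lambda)}{s+\lambda H^*(s+\lambda)},\qquad E[L]=\frac{q}{\lambda(1-q)}.$$
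Let $b$ be the mean length of a nonempty visit.

**Vacations.** An environment on a standard Borel space is in state $\xi_n$ at poll $n$. During the visit it evolves by a measurable Markov semigroup $R_t$, independently of the arrivals and service times, and reaches a state $\eta_n$. Given $\eta_n$, the pair $(V_n,\xi_{n+1})$ is drawn from a fixed kernel, independently of the past and of the arrivals. We assume that the sequence of rounds is stationary and ergodic, with $v=E[V_n]\in(0,\infty)$. Then $p=P(x_n=1)>0$.

Every exogenous sequence fits this model, with $\xi_n=(V_{n+j})_{j\in\mathbb Z}$ and $R_t$ the identity. To construct the stationary regime, attach the arrivals and service times to the rounds as i.i.d. marks, which preserves ergodicity. A vacation containing an arrival erases the earlier buffer content. Each round is therefore a fixed function of the shifted marked sequence, and every initial condition merges with this regime.

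**Age.** The age $\Delta(t)$ is the time since the last delivered packet was generated. Let $\Delta$ have its time-average distribution. Let $A$ and $D$ be the ages just before and just after a typical delivery. The AoI is $E[\Delta]$ and the PAoI is $E[A]$.

## 4 Age of Information for Systems with Dependent Vacations

Let $X_n$ be the time in round $n$ during which arrivals enter the buffer. Thus $X_n=V_n$ for CBS and CBS-P, and $X_n=S_n+V_n$ for BRS. These arrivals do not affect $S_n$, $V_n$, or $\xi_{n+1}$. Looking backward from poll $n+1$, we can therefore write
$$x_{n+1}=1\{Z_n\le X_n\},\tag{1}$$
where $Z_n$ is a copy of $Z$, independent of these quantities and of the past. If $x_{n+1}=1$, the packet found has waited $G=Z_n$.

**Lemma 1** ([4, Theorem 10]). *For $s>0$,*
$$\Delta^*(s)=\frac{p\,[D^*(s)-A^*(s)]}{s\,(v+pb)}.$$

*Proof.* Between two deliveries the age grows linearly from $D$ to $A$, so $e^{-s\Delta(t)}$ integrates to $(e^{-sD}-e^{-sA})/s$. Deliveries occur at rate $p/(v+pb)$. The ergodic theorem gives the result. ∎

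### 4.1 Distributions under the Three Policies

We write measures as row vectors and kernels as matrices, with $\mathbf I$ the identity and $\mathbf 1$ the constant function. Define
$$\mathbf V(s)(\eta,d\xi)=E[e^{-sV_n};\,\xi_{n+1}\in d\xi\mid\eta_n=\eta],\qquad \mathbf H(s)=E[e^{-sH}R_H],$$
$$\mathbf B(s)=\sum_{j\ge0}\mathbf V(s+\lambda)^j\,[\mathbf V(s)-\mathbf V(s+\lambda)],\qquad \mathbf N=\int_0^\infty\lambda e^{-\lambda t}P(H>t)R_t\,dt.$$
Since $\mathbf N\mathbf 1=q\mathbf 1$, the inverse $(\mathbf I-\mathbf N)^{-1}$ exists. Let
$$\mathbf M(s)=\begin{cases}\mathbf H(0)&\text{for CBS},\\ \mathbf H(s)&\text{for BRS},\\ (\mathbf I-\mathbf N)^{-1}\mathbf H(\lambda)&\text{for CBS-P}.\end{cases}$$
With $\alpha_x=P(\xi_n\in\cdot\,,\,x_n=x)$, put
$$\omega(s)=[\alpha_0+\alpha_1\mathbf M(s)]\mathbf V(s),\qquad g(s)=\frac{\lambda}{\lambda+s}\,[\omega(0)-\omega(s+\lambda)].$$

**Theorem 2.** *In the model of Section 3, $p=\alpha_1\mathbf 1$ and*
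$$\alpha_0=\omega(\lambda),\qquad \alpha_0+\alpha_1=\omega(0).\tag{2}$$
*For CBS and BRS, $pD^*(s)=H^*(s)\,g(s)\mathbf 1$, and*
$$pA^*_{CBS}(s)=H^*(s)\,g(s)\mathbf H(s)\mathbf B(s)\mathbf 1,$$
$$pA^*_{BRS}(s)=H^*(s)\,g(s)\big\{[\mathbf H(s)-\mathbf H(s+\lambda)]\mathbf V(s)+\mathbf H(s+\lambda)\mathbf B(s)\big\}\mathbf 1.$$
*For CBS-P, with $d(s)=[g(s)+\alpha_1\mathbf N(\mathbf I-\mathbf N)^{-1}]\mathbf H(s+\lambda)$,*
$$pD^*(s)=d(s)\mathbf 1,\qquad pA^*_{CBS\text{-}P}(s)=L^*(s)\,d(s)\mathbf B(s)\mathbf 1.$$
*In each case Lemma 1 gives the age distribution.*

*Proof.* Under CBS-P, a nonempty visit consists of some preempted attempts, each with kernel $\mathbf N$, followed by a successful attempt with kernel $\mathbf H(\lambda)$. So under each policy, $\mathbf M(s)$ is the kernel of a nonempty visit weighted by $e^{-s(X_n-V_n)}$. Hence
$$\omega(s)=E[e^{-sX_n};\,\xi_{n+1}\in\cdot\,],$$
and (1) gives (2). Integrating $\lambda e^{-(\lambda+s)t}$ over $[0,X_n]$ gives
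$$g(s)=E[e^{-sG};\,x_{n+1}=1,\ \xi_{n+1}\in\cdot\,].$$
Given $\xi_{n+1}$ and $x_{n+1}=1$, all later durations are independent of $G$.

A vacation without an arrival has weighted kernel $\mathbf V(s+\lambda)$, and one with an arrival has $\mathbf V(s)-\mathbf V(s+\lambda)$. Thus $\mathbf B(s)$ is the weighted kernel of a run $B$ of vacations that ends with the first one containing an arrival.

Under CBS, $D=G+H$ and the next peak is $G+H+B+H'$, where $H'$ is an independent service time. The same holds under BRS if $H$ contains no arrival, an event with weighted kernel $\mathbf H(s+\lambda)$. Otherwise a single vacation replaces $B$.

Under CBS-P, $D$ is the length of the successful attempt, plus $G$ if no preemption occurred. These two cases give the two terms of $d(s)$. The next peak is $D+B+L'$, where $L'$ is an independent copy of $L$. Multiplying the kernels in time order proves the formulas. ∎

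We also need some identities for the means. Let $Y_n$ be the age at the start of vacation $n$. We drop the index $n$, mark round $n+1$ by a prime, and set $T=V+S'$. Then
$$Y'=x'D'+(1-x')(Y+V).\tag{3}$$

**Lemma 3.** *For CBS and BRS, $E[D]=E[G]+h$. For CBS-P, $E[D]=(1-q)E[G]+E[H^0]$. Under all three policies,*
$$pE[G]=\frac p\lambda-E[Xe^{-\lambda X}],\qquad E[Y\varphi(X)]=pE[D]+E[Ve^{-\lambda X}],$$
$$E[A]=E[D]+b+\frac vp,\qquad E[\Delta]=\frac{E[YT]+E[T^2]/2}{E[T]}.$$

*Proof.* The expressions for $E[D]$ and $E[G]$ follow from the preceding proof and (1).

If $W_n\ge0$ is stationary and finite, and $(W_1-W_0)^+$ is integrable, then $E[W_1-W_0]=0$. Indeed, this holds for $\min(W_n,N)$, and the positive and negative parts of the truncated difference converge monotonically as $N\to\infty$. Applying this fact to (3), and using $E[x'Y]=E[Y\varphi(X)]$, gives the second identity.

The third follows from $pE[A]=E[x'(Y+V+S')]$. The last follows by integrating the age between the starts of two consecutive vacations. ∎

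### 4.2 Systems with Exogenous Vacations

For a duration $W$, let $W_e$ have density $P(W>t)/E[W]$.

**Theorem 4.** *For CBS with exogenous vacations, $p=1-V^*(\lambda)$ and*
$$A\overset d=Z+H+H'+V^1,$$
$$\Delta\overset d=Z+H+\begin{cases}V_e&\text{with probability } v/(v+ph),\\ V^1+H_e&\text{with probability } ph/(v+ph),\end{cases}$$
*where all summands are independent. Both laws therefore equal those for i.i.d. vacations with the same marginal law.*

*Proof.* Here $\mathbf H(s)=H^*(s)\mathbf I$. Put $\theta=\alpha_0+\alpha_1$. Then $\omega(s)=\theta\mathbf V(s)$, and (2) gives $\theta\mathbf V(0)=\theta$ and $p=1-V^*(\lambda)$. Consequently
$$g(s)=\frac{\lambda}{\lambda+s}\,\theta\,[\mathbf I-\mathbf V(s+\lambda)],$$
and the series $g(s)\mathbf B(s)\mathbf 1$ telescopes. Its remainder after $n$ terms is at most
$$\theta\mathbf V(s+\lambda)^n\mathbf 1=E\big[e^{-(s+\lambda)(V_1+\dots+V_n)}\big],$$
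which tends to zero by the ergodic theorem. Therefore
$$g(s)\mathbf B(s)\mathbf 1=\frac{\lambda}{\lambda+s}\,[V^*(s)-V^*(s+\lambda)]=p\,Z^*(s)\,(V^1)^*(s).\tag{4}$$
Theorem 2 now gives the law of $A$. It also gives
$$p[D^*(s)-A^*(s)]=Z^*(s)H^*(s)\big\{1-V^*(s)+p\,(V^1)^*(s)\,[1-H^*(s)]\big\}.$$
Lemma 1 and $W_e^*(s)=(1-W^*(s))/(sE[W])$ give the law of $\Delta$. ∎

In particular, when $H$ and $V$ have finite second moments,
$$E[A_{CBS}]=\frac1\lambda+2h+E[V^1],\qquad Var(A_{CBS})=\frac1{\lambda^2}+2Var(H)+Var(V^1),$$
$$E[\Delta_{CBS}]=\frac1\lambda+h+\frac{E[V^2]+2hE[V\varphi(V)]+pE[H^2]}{2(v+ph)}.\tag{5}$$
These are the formulas of [1, Theorem 2]. Their proof there uses the independence of $G$ and $B$. That independence can now fail, but (4) shows that the law of $G+B$ does not change.

For the other two policies, the formulas involve the joint law of the vacations. Under BRS, let $y_n$ be the probability that $x_n=1$ given all the vacations. By (1),
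$$y_{n+1}=\varphi(V_n)+qe^{-\lambda V_n}y_n=\sum_{j\ge0}q^j\varphi(V_{n-j})\,e^{-\lambda(V_{n-j+1}+\dots+V_n)}.\tag{6}$$
For $y\in[0,1]$, define the random variables
$$\hat g(y)=\frac{\lambda}{\lambda+s}\Big\{1-e^{-(s+\lambda)V_0}\,[1-y+yH^*(s+\lambda)]\Big\},$$
$$\hat B=\sum_{j\ge0}e^{-(s+\lambda)(V_1+\dots+V_j)}\,e^{-sV_{j+1}}\varphi(V_{j+1}).$$

**Corollary 5.** *Let the vacations be exogenous. For BRS, $p=E[y_0]$, $pD^*(s)=H^*(s)E[\hat g(y_0)]$, and*
$$pA^*(s)=H^*(s)\,E\Big[\hat g(y_0)\big\{[H^*(s)-H^*(s+\lambda)]e^{-sV_1}+H^*(s+\lambda)\hat B\big\}\Big].$$
*For CBS-P, $p=1-V^*(\lambda)$, $pD^*(s)=E[\hat d\,]$, and $pA^*(s)=L^*(s)E[\hat d\hat B]$, where*
$$\hat d=\Big[\hat g(0)+\frac{q}{1-q}\varphi(V_0)\Big]H^*(s+\lambda).$$

*Proof.* Apply Theorem 2 with $R_t=\mathbf I$. The kernel $\mathbf V(s)$ multiplies by $e^{-sV_0}$ and shifts the vacation sequence. ∎

### 4.3 System Comparison

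Theorem 8 of [1] states that $E[A_{BRS}]\le E[A_{CBS}]$ for i.i.d. vacations. We strengthen it in two directions. The first removes the independence between vacations.

**Theorem 6.** *For all exogenous vacations,*
$$E[A_{CBS}]-E[A_{BRS}]\ \ge\ \frac{E[He^{-\lambda H}]}{q}\left(1-\frac{E[\varphi(V)]}{E\big[\varphi(V)/(1-qe^{-\lambda V})\big]}\right)>0.$$
*The first inequality is an equality when the vacations are constant.*

*Proof.* See Appendix A. ∎

So correlation alone cannot produce the reversal reported for polling systems in [1, Table 4]. A reversal requires vacations that respond to the queue. The second direction goes beyond the mean.

**Theorem 7.** *If the exogenous vacations are i.i.d., then $E[f(A_{BRS})]\le E[f(A_{CBS})]$ for every nondecreasing convex $f:[0,\infty)\to\mathbb R$.*

*Proof.* See Appendix B. ∎

This compares all moments of order at least one, and the expected excess of the peak age over any deadline. Section 6 shows that neither convexity nor independence can be dropped. The comparison with preemption also carries over.

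**Corollary 8.** *For exogenous vacations, the PAoI of CBS-P depends on the vacations only through their marginal law. It is at most the PAoI of CBS whenever $E[L]\le h$.*

*Proof.* Under both policies $X=V$, so they share the values of $p$ and $E[G]$, which depend only on the law of $V$. By Lemma 3,
$$E[A_{CBS}]-E[A_{CBS\text{-}P}]=qE[G]+(h-E[H^0])+(h-E[L]).$$
Finally, $E[H^0]\le h$ because the weight $e^{-\lambda t}$ is decreasing. ∎

The condition $E[L]\le h$ is that of [1, Theorem 10], evaluated at $s=\lambda$.

## 5 Age of Information for Polling Systems

Consider $k\ge2$ single buffer queues, all operated under the same policy. Queue $j$ has arrival rate $\lambda_j$ and service time $H_j$, and $L_j$ is its nonempty visit time under CBS-P. After queue $j$, the server moves to queue $l$ with probability $p_{jl}$, which takes a switchover time $U_{jl}$.

Arrivals, service times, routing choices, and switchover times are independent. We assume that the routing matrix is irreducible and that service and switchover times have finite second moments. We also assume that $p_{jl}E[U_{jl}]>0$ for some $j,l$.

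### 5.1 Exact Solution

Fix a queue $i$ and write $\lambda=\lambda_i$ and $H=H_i$. The environment is the set of occupied buffers among the other queues. Let $Q_j$ be the generator that adds $j$ to this set at rate $\lambda_j$. Put $Q=\sum_{j\ne i}Q_j$ and $R_t=e^{Qt}$.

For a duration $W$, write $W^*(s\mathbf I-Q)=E[e^{-sW}e^{QW}]$. Its $(O,O')$ entry vanishes unless $O\subseteq O'$. In that case, inclusion-exclusion gives the value
$$\sum_{J\subseteq O'\setminus O}(-1)^{|J|}\,W^*\Big(s+\sum_{l\in J}\lambda_l+\sum_{l\notin O'\cup\{i\}}\lambda_l\Big).$$
For the generator $Q-Q_j$, replace $\lambda_j$ by zero in the argument.

Let $\Pi_j$ be the diagonal projection onto the sets not containing $j$. Let $\Gamma_j(O,O\setminus\{j\})=1$ for $j\in O$, with all other entries zero. A switchover and a visit to queue $j\ne i$ have the matrices
$$\mathbf U_{jl}=p_{jl}\,U_{jl}^*(s\mathbf I-Q),\qquad \mathbf S_j=\Pi_j+\Gamma_j\cdot\begin{cases}H_j^*(s\mathbf I-Q+Q_j)&\text{for CBS},\\ H_j^*(s\mathbf I-Q)&\text{for BRS},\\ L_j^*(s\mathbf I-Q+Q_j)&\text{for CBS-P}.\end{cases}$$

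**Theorem 9.** *For $s\ge0$, the linear system*
$$\mathbf W_i=\mathbf I,\qquad \mathbf W_j=\mathbf S_j\sum_l\mathbf U_{jl}\mathbf W_l\quad(j\ne i)$$
*has a unique solution. Put*
$$\mathbf V(s)=\sum_l\mathbf U_{il}\mathbf W_l,\qquad \mathbf H(s)=H^*(s\mathbf I-Q).$$
*Then (2) has a unique solution of total mass one, and*
$$\mathbf B(s)=[\mathbf I-\mathbf V(s+\lambda)]^{-1}[\mathbf V(s)-\mathbf V(s+\lambda)].$$
*Under each policy, the age and peak age distributions of queue $i$ are given by Theorem 2 and Lemma 1. In particular,*
$$E[\Delta_i]=\frac{p\,[(A^*)''(0)-(D^*)''(0)]}{2(v+pb)}<\infty.$$

*Proof.* Let $\mathbf W_j$ be the joint transform of the time and final environment, from a poll of queue $j$ until the server first reaches queue $i$. Conditioning on one visit and one switchover gives the linear system. Consider its nonnegative coefficient matrix $(\mathbf S_j\mathbf U_{jl})_{j,l\ne i}$. The row sums of its $n$th power are at most the probability that the routing avoids $i$ for $n$ steps. This probability decays geometrically, so the solution is unique. The same decay shows that vacations have finite second moments.

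Arrivals at queue $i$ have no effect on the server during a vacation of that queue. While queue $i$ is served, the other buffers fill according to $R_t$. Thus queue $i$ has the dynamics of Section 3.

From every state there is a positive probability that the server visits all queues and returns to $i$ with no arrival anywhere. Hence the finite chain $(\xi_n,x_n)$ has a single recurrent class. Its stationary law is unique and ergodic, and (2) is its balance equation.

From every state, the next vacation contains a switchover of positive length with positive probability. Therefore $v>0$, and all row sums of $\mathbf V(\lambda)$ are less than one. This gives the formula for $\mathbf B(s)$ and shows that $E[A^2]<\infty$. Expanding Lemma 1 at $s=0$ gives the mean. ∎

For CBS, the effect of feedback is a single extra term in the i.i.d. formula. Let $\theta=\alpha_0+\alpha_1\mathbf H(0)$ be the law of $\eta_n$, and let $\mathbf m=-\mathbf V'(0)\mathbf 1$.

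**Corollary 10.** *Under CBS, $E[\Delta_i]$ equals the right side of (5), evaluated at the stationary vacation law, plus $\kappa/(v+ph)$, where*
$$\kappa=\Big\{\alpha_1E[(H-h)R_H]+\theta\,\mathbf V'(\lambda)\,[\mathbf H(0)-\mathbf I]\Big\}\,[\mathbf I-\mathbf V(\lambda)]^{-1}\mathbf m.$$

*Proof.* Lemma 3 gives $E[Y\varphi(V)]=p(1/\lambda+h)$. Given $\eta$, the variables $Y$ and $V$ are independent, and $E[\varphi(V)\mid\eta]$ is bounded away from zero. Hence $Y$ is integrable.

Let $w=E[Y-1/\lambda-h;\,\eta\in\cdot\,]$. Then
$$E[YT]=E[YV]+hE[Y\varphi(V)]=(1/\lambda+h)(v+ph)+w\mathbf m.$$
The numerator of the fraction in (5) is $E[T^2]$. By Lemma 3, it remains to show that $w\mathbf m=\kappa$. Using (3) and $E[Z-1/\lambda;\,Z\le t]=-te^{-\lambda t}$, we obtain
$$w=w\mathbf V(\lambda)-\theta\mathbf V'(\lambda)+\theta\mathbf V'(\lambda)\mathbf H(0)+\alpha_1E[(H-h)R_H].$$
The first two terms come from $x'=0$ and the last two from $x'=1$. Solving for $w$ finishes the proof. ∎

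### 5.2 Cyclic Systems with Many Queues

The matrices above grow exponentially with $k$, as do the PAoI equations in [1]. For large cyclic systems they can be avoided. Let $U_j$ be the switchover time out of queue $j$, let $r=\sum_jE[U_j]$, and let $b_j$ be the mean length of a nonempty visit to queue $j$. Consider
$$c=r+\sum_{j=1}^kb_j\,(1-e^{-\lambda_jc}).\tag{7}$$
After division by $c$, the right side decreases strictly from infinity to zero. So (7) has a unique positive root.

**Theorem 11.** *Suppose that the routing is cyclic and that $E[U_j]\ge\delta>0$ for all $j$. Suppose also that every switchover time and every nonempty visit time ($H_j$, or $L_j$ for CBS-P) has second moment at most $K$. Then, under each policy and for every queue $i$,*
$$E[\Delta_i]=\Big(\frac1{\lambda_i}+\frac c2\Big)\big(1+O(k^{-1/2})\big),\qquad E[A_i]=\Big(\frac1{\lambda_i}+c\Big)\big(1+O(k^{-1/2})\big).$$
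*The implied constants depend only on $\delta$ and $K$.*

*Proof.* See Appendix C. ∎

No symmetry between the queues is required. For CBS and BRS, the error bound is uniform over all arrival rates.

## 6 Examples: Findings and Explanations

### 6.1 Feedback Changes the AoI

Take two queues under cyclic CBS, with $\lambda_1=\lambda_2=1$ and $U_{21}=0$. Let $H_1$, $H_2$, and $U_{12}$ be exponential with mean one. Every vacation of queue 1 ends with buffer 2 empty. Ordering the states as $\emptyset,\{2\}$, we have
$$\mathbf V(s)=\begin{pmatrix}\frac1{2+s}+\frac1{(2+s)(1+s)^2}&0\\[3pt] \frac1{(1+s)^2}&0\end{pmatrix},\qquad \mathbf H(0)=\begin{pmatrix}\frac12&\frac12\\[2pt]0&1\end{pmatrix}.$$
Equation (2) gives $p=7/11$ and $\theta=(15/22,\,7/22)$. Then $v=73/44$, $E[V^2]=219/44$, and $E[V\varphi(V)]=377/264$. Corollary 10 gives
$$\kappa=\frac{23}{7392},\qquad E[\Delta_1]=\frac{67615}{16968}\approx3.985.$$
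Since $\kappa\neq0$, Theorem 4 does not extend to systems with feedback.

### 6.2 Theorem 7 Needs Convexity

Let $\lambda=1$ and $V\equiv1$, and let $H$ equal 0 or 3 with equal probability. A peak of at most 2 requires two zero service times separated by a single vacation. It also requires a waiting time of at most 1. The last condition always holds under CBS. Under BRS it fails with probability $q/e$, by (10) in Appendix B. Hence
$$P(A_{BRS}\le2)=(1-q/e)\,P(A_{CBS}\le2)<P(A_{CBS}\le2).$$
So the peak age of BRS need not be stochastically smaller than that of CBS.

### 6.3 Theorem 7 Needs Independence

Let $\lambda=1$ and $H\equiv3$. Let the vacations repeat the pattern
$$\underbrace{M,\dots,M}_{n},\ \underbrace{0,\dots,0}_{j},\ 1,\ \underbrace{0,\dots,0}_{j},\ 2M$$
with a uniformly random phase. This sequence is exogenous. Take $f(a)=(a-2M)^+$. By Theorem 4,
$$\lim_{M\to\infty}E[f(A_{CBS})]=\frac7{n+2-e^{-1}}.$$

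Under BRS, let $Y$ be the age when the vacation of length $2M$ starts. As $M\to\infty$, the first block of zeros begins with an occupied buffer with probability tending to one.

If a block of zeros were infinite, the server would keep serving until a service contained no arrival. With probability $q$ there would be more than one service, and the last packet would then have waited a time distributed as $Z$ given $Z\le3$. The mean age at the end would therefore be at least
$$3+\int_0^3te^{-t}\,dt=4-4e^{-3}.$$
The unit vacation either starts another such run of services or, with probability $e^{-1}$, adds 1 to the age.

A block of $j$ zeros differs from an infinite block with probability at most $q^{j+1}$. Since $4-4e^{-3}+e^{-1}>4.1$, Fatou's lemma gives a value of $j$, independent of $n$, for which $\liminf_{M\to\infty}E[Y]>4.1$.

If the long vacation contains an arrival, the next peak is $Y+2M+3$. There are at most $n+2j+2$ deliveries per period, so
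$$\liminf_{M\to\infty}E[f(A_{BRS})]\ge\frac{7.1}{n+2j+2}.$$
Choosing first $n$ and then $M$ large gives $E[f(A_{BRS})]>E[f(A_{CBS})]$. Together with Theorems 4 and 7, this also shows that the peak age distribution of BRS is sensitive to the dependence between vacations.

## 7 Concluding Remarks

We derived the age and peak age distributions of CBS, BRS, and CBS-P with dependent vacations, including polling systems with Markovian routing. For exogenous vacations, correlation changes neither distribution in CBS, and it never removes the PAoI advantage of BRS. For i.i.d. vacations, that advantage holds in the increasing convex order. Feedback changes the AoI of CBS by an explicit term in polling systems.

Our exact polling formulas have exponential size, and the scalar approximation covers only cyclic routing. Extending it to other routing matrices, and finding the routing that minimizes the AoI, remain open.

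## Appendix A: Proof for Theorem 6

Let $p_C=E[\varphi(V)]$ and $p_B=E[y_n]$ be the values of $p$ under CBS and BRS. Put $m=E[V^1]\in(0,\infty)$. By Lemma 3,
$$E[A_{CBS}]=\frac1\lambda+2h+m,\qquad E[A_{BRS}]=\frac1\lambda+2h+\frac{E[y_{n+1}V_n]-E[S_ne^{-\lambda X_n}]}{p_B}.$$
Taking expectations in (6) gives $p_B=p_C+qE[y_ne^{-\lambda V_n}]$. Also,
$$E[S_ne^{-\lambda X_n}]=E[He^{-\lambda H}]\,E[y_ne^{-\lambda V_n}].$$
Therefore
$$E[A_{CBS}]-E[A_{BRS}]=\frac{E[y_{n+1}(m-V_n)]}{p_B}+\frac{E[He^{-\lambda H}]}q\Big(1-\frac{p_C}{p_B}\Big).\tag{8}$$

We first show that the first term is nonnegative, whatever the dependence. Put
$$f_n=\varphi(V_n),\qquad f_*=\varphi(m),\qquad z_n=(1-q+qf_*)\,y_n\in[0,1].$$
With this scaling, (6) expresses $z_{n+1}$ as a convex combination of $f_n$, $z_n$, and $f_*$:
$$z_{n+1}=(1-q)\,f_n+q(1-f_n)\,z_n+qf_n\,f_*.$$
Define
$$\Psi(z)=\int_{f_*}^z\big(\varphi^{-1}(t)-m\big)\,dt,\qquad 0\le z\le1.$$
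This function is convex and nonnegative, with $\Psi(f_*)=0$ and $\Psi'(f_n)=V_n-m$. It is bounded because $\varphi^{-1}(t)=-\lambda^{-1}\log(1-t)$ is integrable on $[0,1]$. By convexity,
$$\Psi(z_{n+1})\le(1-q)\Psi(f_n)+q\Psi(z_n).$$
Stationarity then gives $E[\Psi(z_{n+1})]\le E[\Psi(f_n)]$. By the tangent inequality at $f_n$,
$$E[(z_{n+1}-f_n)(V_n-m)]\le E[\Psi(z_{n+1})]-E[\Psi(f_n)]\le0.$$
The definition of $m$ says that $E[f_n(V_n-m)]=0$. Hence $E[y_{n+1}(V_n-m)]\le0$, as required.

We next bound $p_B$. With $u_n=e^{-\lambda V_n}$, equation (6) reads $1-y_{n+1}=(1-q)u_n+qu_n(1-y_n)$. Iterating,
$$1-y_{n+1}=(1-q)\sum_{j\ge1}q^{j-1}u_nu_{n-1}\cdots u_{n-j+1}.$$
By Hölder's inequality, the $j$th product has mean at most $E[u_0^j]$. Summing the series gives
$$p_B\ge E\Big[\frac{\varphi(V)}{1-qe^{-\lambda V}}\Big]>p_C.$$
Substituting in (8) proves the bound. For constant vacations, the first term of (8) vanishes and Hölder's inequality is an equality. ∎

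## Appendix B: Proof for Theorem 7

In this appendix a letter denotes the *law* of a random variable. A product denotes convolution, a sum denotes addition of measures, and $1$ is the unit mass at zero. Let $u=V^*(\lambda)$.

Let $G$ be the waiting time law under CBS, that is, the law of the time from the last arrival in $V^1$ to its end. Let $F$ be the corresponding law for $H^1$. Conditioning on whether an arrival occurs gives
$$H=qH^1+(1-q)H^0,\qquad V=(1-u)V^1+uV^0,\qquad B=(1-u)V^1+uV^0B.$$
Comparing an exponential time with an independent service time gives $Z=qF+(1-q)H^0Z$. Together with (4), this yields
$$GB=ZV^1=qFV^1+(1-q)H^0GB.\tag{9}$$

Under BRS, with probability $qu$ a service contains an arrival and the following vacation does not. The waiting time of the next packet then has law $V^0F$. Otherwise that packet is the last arrival of a vacation, and its waiting time has law $G$. So the waiting time and the time between service starts have laws
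$$G_B=(1-qu)G+qu\,V^0F,\qquad J=qH^1V+(1-q)H^0B.\tag{10}$$
Theorem 2 with a one-point environment gives $A_{CBS}=GHBH$ and $A_{BRS}=G_BJH$, as in [1].

Since $HB-J=qu\,H^1V^0(B-1)$ and $G_B-G=qu\,(V^0F-G)$, we obtain
$$A_{CBS}-A_{BRS}=qu\,H\,\Phi,\qquad \Phi=H^1V^0\,GB-GH^1V^0-(V^0F-G)J.$$
Substitute the last expression in (9) for $GB$ in the first term, and expand $J$. Collecting the multiples of $q$ and of $1-q$, and using $H^0GB=H^0ZV^1$, gives
$$\begin{aligned}\Phi={}&q\,H^1V^0F\,(V^1-V)+q\,GH^1\,(V-V^0)\\&+(1-q)\,(H^0ZV^1-FV^0)+(1-q)\,V^0\,(GH^1-F)(H^0B-1).\end{aligned}\tag{11}$$

In each difference of laws in (11), the first law is stochastically larger than the second. This follows from three facts:

- $V^0\le_{st}V\le_{st}V^1$, because $e^{-\lambda t}$ decreases and $\varphi(t)$ increases.
- $F\le_{st}Z$, because the ratio of their densities is $P(H>t)/q$, which is nonincreasing.
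- $F\le_{st}H^1$, because a packet that arrives during a service waits at most the length of that service for its end.

Let $f$ be nondecreasing, convex, and Lipschitz. All the laws above have finite means, so $f$ is integrable against them. By monotonicity, its integral against each of the first three terms of (11) is nonnegative.

For the last term, choose independent monotone couplings $a\le a'$ and $e\le e'$ of the two pairs of laws. For every shift $t\ge0$, convexity gives
$$f(t+a'+e')-f(t+a'+e)-f(t+a+e')+f(t+a+e)\ge0.$$
So that integral is nonnegative as well. Convolution with $H$ preserves these inequalities.

Every nondecreasing convex function on $[0,\infty)$ is an increasing limit of Lipschitz functions of the same kind. Monotone convergence completes the proof. ∎

## Appendix C: Proof for Theorem 11

All implied constants depend only on $\delta$ and $K$, and $\|\cdot\|$ denotes the $L^2$ norm. Note that $\delta k\le r\le c\le2\sqrt K\,k$. Put $\varphi_j(t)=1-e^{-\lambda_jt}$ and $\gamma_j=\varphi_j(c)/c$. Since $\varphi_j$ is increasing and concave with $\varphi_j(0)=0$, and by (7),
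$$|\varphi_j(t)-\varphi_j(c)|\le\gamma_j|t-c|\quad(t\ge0),\qquad \sum_jb_j\gamma_j=1-\frac rc.\tag{12}$$

*Step 1: concentration of the round length.* Consider a stationary round of any queue, with length $C=\sum_j(S_j+U_j)$. Here $S_j$ is the visit to queue $j$. Let $X_j$ be the period before that visit during which buffer $j$ admitted arrivals. These arrivals have not affected any earlier visit or switchover. So, given the server's history, $S_j$ has mean $b_j\varphi_j(X_j)$.

The terms $S_j-b_j\varphi_j(X_j)$ and $U_j-E[U_j]$, taken in time order, are therefore martingale differences. Each has second moment at most $K$. Let $\mu=\max_j\|X_j-c\|$, which is finite. By (7) and (12),
$$\|C-c\|\le\sqrt{2Kk}+(1-r/c)\,\mu.$$
Each $X_j$ is a round of queue $j$, possibly with one visit removed. Hence
$$\mu\le\sqrt K+\sqrt{2Kk}+(1-r/c)\,\mu,$$
and $\mu=O(\sqrt k)$.

Now fix queue $i$, drop its index, and use the notation of Lemma 3. By the above and (12),
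$$\|V-c\|,\quad\|T-c\|,\quad\|\varphi(X)/\gamma-c\|\quad\text{are all }O(\sqrt k).\tag{13}$$

*Step 2: a lower bound on the occupancy probability.* Let $U$ be the total switchover time in the vacation. It is independent of $Y$ and satisfies $U\le X$, $E[U]=r$, and $E[U^2]\le Kk^2$. The Paley–Zygmund inequality gives $P(U\ge r/2)\ge\delta^2/(4K)$. Since $\varphi(r/2)\ge\gamma r/2$,
$$E[\varphi(X)\mid Y]\ge\frac{\delta^2}{8K}\,\gamma r.$$
By (13), $p\le\|\varphi(X)\|=O(\gamma r)$. So there is a constant $a>0$, depending only on $\delta$ and $K$, such that
$$E[\varphi(X)\mid Y]\ge ap,\qquad \|\varphi(X)\|\le p/a.\tag{14}$$

*Step 3: moments of $Y$.* By (1), $G\le_{st}Z$. Under every policy $|E[D]-E[G]|\le b$. For CBS-P this follows from $E[H^0]\le b$ and $qE[G]\le q/\lambda\le b$. Also, $X\ge V$ and $E[X-V]\le pb$. Lemma 3 therefore gives
$$E[Y\varphi(X)]=p\,\big(1/\lambda+O(1)\big).\tag{15}$$

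Next, $Ve^{-\lambda X}\le\varphi(X)/\lambda$ and $V^2e^{-\lambda X}\le2\varphi(X)/\lambda^2$, while $E[D^2]\le4/\lambda^2+2K$. These bounds and (15) show that the positive part of $(Y')^2-Y^2$ is integrable. The stationarity argument of Lemma 3, applied to the square of (3), then gives
$$E[Y^2\varphi(X)]=pE[D^2]+E\big[e^{-\lambda X}(2YV+V^2)\big]=O\big(p\,(1/\lambda+1)^2\big).$$
By (14), $\|Y\|=O(1/\lambda+1)$.

*Step 4: the two means.* Write
$$E[YT]=\frac{E[Y\varphi(X)]}{\gamma}+E\Big[Y\Big(T-\frac{\varphi(X)}{\gamma}\Big)\Big].$$
By (13), $p/\gamma=c+O(\sqrt k)$. Using (15) for the first term and the Cauchy–Schwarz inequality for the second,
$$E[YT]=c/\lambda+O\big(\sqrt k/\lambda+k\big).$$
Also, $E[T^2]=c^2+O(k^{3/2})$, $E[T]=c+O(\sqrt k)$, and $E[T]\ge r$. Lemma 3 now gives
$$E[\Delta]=\frac1\lambda+\frac c2+O\Big(\frac1{\lambda\sqrt k}+\sqrt k\Big).$$

Finally,
$$pE[A]=E[Y\varphi(X)]+pc+E[\varphi(X)(V-c)]+pb.$$
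By (13)–(15), this gives $E[A]=1/\lambda+c+O(\sqrt k)$. Since $c\ge\delta k$, both errors are of the stated relative order. ∎
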